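# How Many Suspects Are Worth Remembering? Search with Planted Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target hides in one of $n$ cells, and a searcher receives tips about his location. The searcher may engage one cell, once. He pays for choosing the wrong cell or for waiting until the target attacks. Atkinson, Kress and Lange solved this problem for $n=2$ and $n=\infty$ when false tips are uniformly random. We let the target write the false tips: each tip is genuine with a known probability $q$, and is otherwise chosen by the target, who sees all earlier tips.

When costs are the same in every cell, we prove that for every prior and every $n\ge\lceil 1/q\rceil$ this zero-sum game reduces exactly to a game on $\lceil 1/q\rceil$ cells. The searcher needs to remember only $\lceil 1/q\rceil-1$ suspects, and the target needs only that many decoys. The reduction still holds if the target can time his attack, flee or relocate.

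For a static target with an exponential attack time, we solve the game when $q>1/2$ or $1/q$ is an integer. For the other values of $q$, with a uniform prior and an attack costly enough to make engagement worthwhile, we give the cost and an explicit policy up to $O(\rho)$, where $\rho$ is the ratio of the attack rate to the tip rate. In contrast, evaluating the model with uniform errors to exponential precision is #P-hard.

Keywords: whereabouts search, search games, deception, optimal stopping, frequent items

## 1 Introduction

In 1944 the double agent Juan Pujol, known as Garbo, sent his German handlers a mixture of accurate and invented reports. The accurate reports kept him credible, and the invented ones pointed steadily at the Pas de Calais. A fugitive who has turned an informant, or who knows that his telephone is tapped, is in a similar position. He cannot suppress every true report, but he can choose the false ones. His pursuer can then no longer treat repetition as confirmation.

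Atkinson et al. (2016), henceforth AKL, introduced a time-critical version of the *whereabouts search* problem (Kadane, 1971). Tips name the target's cell with probability $q$ and otherwise name a uniformly random wrong cell. AKL find the optimal policy for two cells and for infinitely many. For the cases in between, they show that natural threshold policies fail, and they give bounds and heuristics. They set aside a game between searcher and target as unwieldy, and they list a target who times his attack, or who leaves, among the open directions.

In this paper we study such a game, in which the target sees the tips and controls those that are not genuine. Our main result, Theorem 2, is that **the game on $n$ cells reduces exactly to the game on $k=\lceil1/q\rceil$ cells**. The reduction holds for every $n\ge k$ and every prior, and it allows the target to attack early, flee or relocate. It requires a single engagement and costs that are the same in all cells. Once the searcher decides to wait, a million equally likely cells cost him exactly as much as $k$ equally likely cells. The number $k$ cannot be lowered in general.

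For AKL's static target and exponential attack time we obtain explicit policies. When $q>1/2$, an optimal searcher who waits runs the majority counter of Boyer and Moore (1991) with AKL's two-cell threshold (Theorem 1). For smaller $q$, with a diffuse prior, frequent tips and a sufficiently costly attack, a nearly optimal searcher uses the counters of Misra and Gries (1982) and a slightly biased lottery (Theorem 3). If $1/q$ is an integer, he needs at most one tip (Proposition 3).

Section 2 defines the game and reviews related work, and Section 3 sets up the tools. Section 4 solves the case $q>1/2$, Section 5 gives the general reduction, and Section 6 treats frequent tips. In Section 7 we compare planted and uniform errors, and in Section 8 we allow several informants. The proofs are collected in the Appendix.

## 2 The Problem

The target's cell is drawn from a prior $p$ with $p_1\ge\dots\ge p_n$. The parameters $q\in(0,1)$, $\alpha>0$ and $\rho>0$ are known to both players, and we write $\delta=1/(1+\rho)$. Each period $t=0,1,2,\dots$ of the *basic game* has three steps.

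1. The searcher either waits or engages a cell. An engagement ends the game. It costs $0$ if the target is in that cell and $1$ otherwise.
2. If he waits, the plot matures with probability $1-\delta$. This ends the game at cost $\alpha$.
3. Otherwise a tip arrives. With probability $q$, independently of the past, it is *genuine* and names the target's cell. With probability $1-q$ it is *planted* and names a cell chosen by the target, possibly his own.

The searcher sees only the cells named. The target knows his own cell and everything that has happened so far. Both players may randomize. The searcher minimizes the expected cost, and the target maximizes it.

In effect, the target may choose any distribution for the next tip that gives his own cell probability at least $q$. AKL's model is the case in which he always plants a uniformly random wrong cell. We write $U_n(p)$ for the optimal cost in their model.

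The *general game* replaces step 2 by a decision of the target. He secretly picks an option $(d,\varphi,\psi)$ from a finite menu, and the searcher incurs cost $d\ge0$. With probability $\varphi$ the game continues with the target in place. With probability $\psi$ it continues after he moves to any cell he likes. Otherwise the game ends. The searcher learns only whether the game continues.

The menu may depend on $t$, but not on $n$ or on the target's cell. We assume that the costs $d$ are bounded, and that $\varphi+\psi$ is bounded away from $1$ outside finitely many periods. This covers several situations:

- The basic game has the single option $((1-\delta)\alpha,\delta,0)$.
- An option $(d_t,0,0)$ represents flight, or an attack whose damage depends on the planning time.
- An option with $\psi>0$ represents relocation.
- Time-dependent menus give non-constant attack rates and finite horizons.

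The basic game is a minimax sequential test of $n$ hypotheses. For two simple hypotheses, the optimality of thresholds goes back to Wald and Wolfowitz (1948), and Huber (1965) developed robust tests of two contaminated hypotheses. The closest general theory is that of Fauß et al. (2020). They give sufficient conditions for minimax optimality with many hypotheses, through an equation whose state has a coordinate for each hypothesis. Their least favorable distributions depend on the data, as ours may. Pan et al. (2022) find an asymptotic equilibrium of a many-hypothesis sequential game, and Modak et al. (2025) study the sequential adversarial problem with two hypotheses. In search theory, Alpern and Lidbetter (2023) solve a game on a tree with unreliable signals that the hider does not write. We know of no earlier exact reduction in the number of hypotheses.

The number $\lceil1/q\rceil$ is familiar from data streams. Boyer and Moore (1991) and Misra and Gries (1982) show that $k-1$ counters retain every item that makes up more than a $1/k$ fraction of a stream. Our policy borrows their step of discarding the weakest item. We show that a summary of this size loses nothing in the stopping game, even though it forgets most of the data.

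## 3 Mathematical Preliminaries

The searcher's posterior depends on the target's strategy, so it is an awkward state variable. In Section 3.1 we work instead with the costs that the searcher can guarantee against each cell, in the manner of Aumann and Maschler (1995) and Abreu et al. (1990). In Section 3.2 we show how the target chooses decoys.

### 3.1 Guarantees

Fix $M\ge1$ that bounds the expected cost from any period onward under all strategies. Consider the $n$-cell general game started in period $t$. A searcher strategy *guarantees* $u\in[0,M]^n$ if, for each $i$, the expected cost is at most $u_i$ against every target who starts in cell $i$.

Let $\mathcal G_t^n$ be the set of vectors that can be guaranteed. Let $\mathcal W_t^n$ be the set of those that can be guaranteed by a strategy that surely waits in period $t$. Vector inequalities are coordinatewise, and $\mathbf 1$ is the vector of ones. Define
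$$F_t(x,y)=\max\,(d+\varphi x+\psi y),$$
where the maximum is over the menu of period $t$. This function is nondecreasing in both arguments.

**Proposition 1.** *The sets $\mathcal G_t^n$ and $\mathcal W_t^n$ are compact, convex, invariant under permutations of the coordinates, and upward closed in $[0,M]^n$. A vector $v\in[0,M]^n$ lies in $\mathcal G_t^n$ if and only if*
$$v\ge\lambda(\mathbf 1-\sigma)+(1-\lambda)u \tag{1}$$
*for some $\lambda\in[0,1]$, some probability vector $\sigma$ and some $u\in\mathcal W_t^n$. A vector $u\in[0,M]^n$ lies in $\mathcal W_t^n$ if and only if there are $v^1,\dots,v^n\in\mathcal G_{t+1}^n$ such that, for all $i$,*
$$u_i\ge F_t\big(y_i,\max_l y_l\big),\qquad\text{where } y_i=q\,v^i_i+(1-q)\max_j v^j_i. \tag{2}$$

In (1), the searcher engages with probability $\lambda$ and draws the cell from $\sigma$. In (2), $v^j$ is his guarantee after a tip for cell $j$. The optimal cost of waiting and the optimal cost are
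$$W_n(p)=\min_{u\in\mathcal W_0^n}p\cdot u,\qquad C_n(p)=\min_{v\in\mathcal G_0^n}p\cdot v=\min\{1-p_1,\,W_n(p)\}. \tag{3}$$
Appendix A proves Proposition 1. It also shows that the target has a strategy enforcing $C_n(p)$, and one enforcing $W_n(p)$ against every searcher who starts by waiting.

### 3.2 Decoys

Fix an integer $k$ with $1\le k\le n$. Let $j$ be the least element of $\{0,\dots,k-1\}$ with $(k-j)p_{j+1}\le p_{j+1}+\dots+p_n$. The *compression* of $p$ to $k$ cells is
$$p^*=(p_1,\dots,p_j,\pi,\dots,\pi),\qquad \pi=\frac{p_{j+1}+\dots+p_n}{k-j}. \tag{4}$$
It keeps the large probabilities and spreads the remainder evenly. If $p_1\le1/k$, then $p^*$ is uniform. This construction is the resampling scheme of Fearnhead and Clifford (2003).

**Proposition 2.** *The target can randomly choose $k-1$ other cells, his decoys, with the following property. Conditional on the set formed by the decoys and his own cell, his location within that set has distribution $p^*$.*

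The proof is in Appendix B.

## 4 The Case of Mostly Genuine Tips

Let $q>1/2$ and $\gamma=q/(1-q)$. We use one result of AKL, their Corollary 1: with two cells and uniform errors, there is a threshold $\tau\in[1/2,1)$ such that it is optimal to engage the more likely cell as soon as its probability is at least $\tau$. Their Proposition EC.4 gives $\tau$ explicitly. Put $\Lambda=\log_\gamma\big(\tau/(1-\tau)\big)$.

The *counter rule* keeps one suspect and a lead $\ell\ge0$.

1. Start with cell 1 as the suspect and $\ell=\max\{0,\log_\gamma(p_1/(1-p_1))\}$.
2. A tip for the suspect adds $1$ to $\ell$. Any other tip subtracts $1$. If $\ell$ becomes negative, the named cell becomes the suspect and $\ell$ changes sign.
3. Engage the suspect as soon as $\ell\ge\Lambda$.

For integers $r\ge1$ define
$$J(r)=\alpha-\frac{\alpha\gamma^{r/2}+(\alpha-1)\gamma^{-r/2}}{2\cosh r\omega},\qquad \cosh\omega=\frac{1+\rho}{2\sqrt{q(1-q)}}. \tag{5}$$

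**Theorem 1.** *In the basic game with $q>1/2$, for every $n\ge2$ and every prior,*
$$C_n(p)=\begin{cases}U_2(p_1,1-p_1)&\text{if }p_1\ge1/2,\\[2pt] \min\{1-p_1,\ \min_{r\ge1}J(r)\}&\text{if }p_1<1/2.\end{cases}$$
*If $\tau>1/2$, the counter rule is optimal. If $\tau=1/2$, it is optimal either to engage cell 1 at once or to engage the first cell named. It is optimal for the target to choose one decoy as in Proposition 2 and always plant it.*

The proof is in Appendix C. The cost depends on the prior only through $p_1$, whereas AKL's Example 2 shows that under uniform errors $p_1$ need not determine the optimal action. The target's optimal strategy ignores earlier tips, so Theorem 1 also holds if he cannot see them.

## 5 Policy for Arbitrary $q$

We now state the main result.

**Theorem 2.** *Consider the general game. Let $k=\lceil1/q\rceil$ and $n\ge k$.*

*(i) A vector $u\in[0,M]^n$ with $u_1\le\dots\le u_n$ lies in $\mathcal W_t^n$ if and only if $(u_1,\dots,u_k)\in\mathcal W_t^k$.*

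*(ii) For every prior $p$, with $p^*$ given by (4),*
$$C_n(p)=\min\{1-p_1,\ W_k(p^*)\}.$$

*(iii) The searcher has an optimal strategy that stores, between tips, only the period, $k-1$ cells and $k$ real numbers. The target has an optimal strategy that chooses $k-1$ decoys at the outset and never names or occupies any cell other than these and his initial cell.*

Part (i) says that waiting guarantees which can be met separately on every set of $k$ cells can be met on all $n$ cells at once. For example, if $1/3\le q<1/2$, the problem has three cells however large $n$ is.

The proof is in Appendix D, and we outline it here. The searcher gives each of $k-1$ suspects its own guarantee. All other cells share one guarantee, the largest. A tip for an unlisted cell leaves him holding $k$ names, so he must discard one.

The difficulty is randomization. A lottery over all $k$ named cells protects the searcher against each of them, but gives no protection against the unnamed cells. We prove that his lottery can always be rearranged, at no cost on the named cells, so that it also meets the guarantee for the unnamed ones. The condition $qk\ge1$ enters at one point: it makes following a tip at least as good as guessing among $k$ cells.

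## 6 The Case of Frequent Tips

We return to the basic game and put $m=\lfloor1/q\rfloor$. The target can make $m$ cells indistinguishable forever, which limits what tips can achieve.

**Proposition 3.** *In the basic game:*

*(a) If $p_1\le1/m$, then $C_n(p)\ge\min\{\alpha,1-1/m\}$.*

*(b) If $q=1/m$ and $n\ge m$, then $C_n(p)=\min\{1-p_1,\ \alpha,\ (1-\delta)\alpha+\delta(1-q)\}$ for every prior.*

By (a), if $p_1\le 1/m$ and $\alpha\le1-1/m$, the searcher should never engage. So assume that $A=\alpha-1+1/m$ is positive and that $1/q$ is not an integer, which gives $k=m+1$. Define
$$a=\frac{mq}{1-q},\qquad b=\frac{q}{1-mq},\qquad I=mq\log a-(1-mq)\log b. \tag{6}$$
Both $a$ and $b$ exceed $1$. The number $I$ is the relative entropy of a Bernoulli$(1-mq)$ law with respect to a Bernoulli$(q)$ law, so it is positive.

The *lottery rule* keeps a floor $\ell$ and scores $N_i\ge\ell$, all initially zero.

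1. A tip adds $1$ to the score of the named cell. If $k$ scores now exceed the floor, raise the floor by $1$, together with all scores that were on it.
2. Stop after $t$ tips if $(t-\ell)\log a-\ell\log b\ge\log(1/\rho)$, or if $t=t_0$, where $t_0=\big\lceil\log(1/\rho)/(2(q-1/k)^2)\big\rceil$.
3. Take $m$ cells with the highest scores. Among them, engage cell $i$ with probability
$$\frac1m+\theta\Big(N_i-\frac{t-\ell}{m}\Big),\qquad\text{where }\theta=\frac{A\rho\,m\log(ab)}{I}. \tag{7}$$

The differences $N_i-\ell$ are the Misra–Gries counters, and at most $m$ of them are positive. For small $\rho$, (7) is a probability distribution.

**Theorem 3.** *Consider the basic game with $1/q$ not an integer, $\alpha>1-1/m$ and $p_1\le1/(m+1)$. As $\rho\to0$,*
$$C_n(p)=1-\frac1m+\frac{A}{I}\,\rho\log\frac1\rho+O(\rho),$$
*and the lottery rule guarantees this cost. The implied constant depends only on $q$ and $\alpha$.*

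Appendix E proves Proposition 3 and Theorem 3. The error term is of the same order as the cost of waiting for a bounded number of tips.

The bias in (7) deters stalling. The target can delay step 2 only by diverting planted tips away from the leading decoys. His own cell then stands out, and $\theta$ is chosen so that the searcher's gain in accuracy pays for the delay.

These results also show that $k$ cannot be replaced by $k-1$ in Theorem 2. Take $\alpha>1$, a uniform prior, $n\ge k$ and a small $\rho$. On $k-1$ cells the searcher can wait once and then guess, at cost $1-1/(k-1)+O(\rho)$. This is less than $C_n(p)$, by Proposition 3(b) or Theorem 3.

## 7 Analysis

### 7.1 The Price of Deception

With uniform errors and $n=\infty$, waiting for a repeated tip costs $\alpha\big(1-(q/(q+\rho))^2\big)$ (AKL, Proposition 2). This tends to zero with $\rho$ for every $q$. With planted errors and $q\le1/2$, Proposition 3 keeps the cost away from zero. Table 1 compares the two models.

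| $q$ | 0.25 | 0.50 | 0.55 | 0.75 | 0.95 |
|---|---|---|---|---|---|
| Uniform errors, $n=\infty$ | 0.075 | 0.039 | 0.035 | 0.026 | 0.021 |
| Planted errors, any $n\ge5$ | 0.752 | 0.505 | 0.403 | 0.085 | 0.024 |

Table 1: Optimal cost for a uniform prior, $\alpha=1$ and $\rho=0.01$.

For a very reliable source, the origin of the errors matters little. For a moderately reliable source, it changes the cost by a factor of ten.

### 7.2 The Complexity of Uniform Errors

For $q=2/3$, Theorem 1 reduces the game to a two-cell problem. The next result makes a similar simplification of AKL's model unlikely.

**Theorem 4.** *Given $n$, rational $p,\alpha,\rho$ in binary, and $L$ in unary, computing $U_n(p)$ to within $2^{-L}$ is #P-hard under polynomial-time Turing reductions, even for $q=2/3$.*

The proof is in Appendix F. It uses non-uniform priors and extreme values of $\alpha$ and $\rho$. It concerns high-precision evaluation and does not rule out coarser approximation.

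## 8 Extensions

Suppose that each tip comes from one of finitely many informants. Independently of the past, informant $e$ is the source with probability $\nu_e>0$, and his tip is genuine with probability $q_e\in(0,1)$. Both players see the source.

Call period $t$ *patient* in the $k$-cell game if $(1-1/k)\mathbf 1\in\mathcal W_t^k$. This means that waiting is at least as good as engaging one of the $k$ cells blindly.

**Proposition 4.** *With several informants, Theorem 2 holds for $k=\lceil1/\min_eq_e\rceil$. It also holds for every $k\ge2$ such that all periods $t\ge1$ are patient in the $k$-cell game.*

The proof is in Appendix G. As an application, consider the basic game in which some informant has $q_e>1/2$. Waiting for his first tip and following it costs less than $1/2$ when $\rho$ is small enough. The game then reduces to two cells, however unreliable the other informants are.

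## 9 Summary and Conclusions

Giving the target control of the false tips makes the searcher's task more costly but much simpler to describe. The dimension of the problem is set by the reliability of the source, and the number of cells drops out. This remains true for a target who times his attack, flees or relocates.

Several questions remain. When $q<1/2$ and $1/q$ is not an integer, we have an exact reduction and an asymptotic solution, but no closed form for the reduced game. Our proof uses the symmetry of the cells and the fact that an engagement ends the game. It therefore does not cover cell-dependent costs, or AKL's variant in which the search continues after a wrong engagement.

---

# Appendix

## A Proposition 1: The Sets of Guarantees

A searcher strategy assigns a lottery over his actions to each finite sequence of tips. These strategies form a compact space in the product topology.

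Against a fixed strategy, the target faces a Markov decision problem whose state consists of his cell and the tips so far. The probability that the game lasts beyond period $T$ tends to zero uniformly over strategies. Hence the target's value from each cell is a uniform limit of finite-horizon values, and so it is continuous in the searcher's strategy. This gives compactness.

An initial lottery between two strategies is equivalent to a single strategy (Kuhn, 1953), which gives convexity. Symmetry and upward closure are immediate. Conditions (1) and (2) are the target's optimality equations, combined with the fact that the searcher may choose his continuation separately after each tip.

Finally, the game truncated after $T$ periods is finite and has perfect recall. It therefore has a value and optimal behavior strategies. By the uniform convergence above, limit points of these strategies as $T\to\infty$ are optimal in the untruncated game. The same argument applies if the searcher must wait in period $0$. ∎

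## B Proposition 2: Choosing Decoys

Suppose $\pi>0$. The numbers $p_i/\pi$ for $i>j$ are at most $1$ and sum to $k-j$. Following Madow (1949), lay half-open intervals of these lengths end to end on $[0,k-j)$. Draw $\xi$ uniformly from $[0,1)$, and let $R$ be the set of cells whose intervals contain one of $\xi,\xi+1,\dots,\xi+k-j-1$. Then $|R|=k-j$ and $\mathbf P[i\in R]=p_i/\pi$. If $\pi=0$, take $R=\{j+1,\dots,k\}$.

Now draw a cell from $\{1,\dots,j\}\cup R$ according to $p^*$. Its unconditional law is $p$. The target, who knows his cell, draws $R$ from its conditional law given that cell. ∎

We will also use that $p^*$ is nonincreasing. If $j\ge1$, the minimality of $j$ gives $(k-j+1)p_j>p_j+(k-j)\pi$, so $p_j>\pi$. In particular, $p_1^*=\max\{p_1,1/k\}$.

## C Theorem 1: The Counter Rule

**The meaning of $J(r)$.** Let $S_t$ be a walk from $0$ that steps up with probability $q$ and down otherwise. Let $T$ be the first time that $|S_t|=r$. By the definition of $\omega$, both processes $\delta^t\gamma^{-S_t/2}e^{\pm\omega S_t}$ are martingales. They are bounded up to time $T$, so optional stopping gives
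$$\mathbf E[\delta^T;\,S_T=\pm r]=\frac{\gamma^{\pm r/2}}{2\cosh r\omega}.$$
Thus $J(r)$ is the cost, in AKL's two-cell problem with a uniform prior, of waiting until one cell leads by $r$ tips and then engaging it.

The best waiting strategy in that problem takes one tip and then follows the threshold $\tau$. Its cost is $J(r^*)$, where $r^*=\max\{1,\lceil\Lambda\rceil\}$. Therefore $J(r^*)=\min_rJ(r)$.

**Lower bound.** Let the target choose one decoy by Proposition 2 and always plant it. A searcher who is told the pair of cells faces AKL's two-cell problem with prior $p^*$. So waiting costs at least the optimal waiting cost in that problem. Engaging at once costs at least $1-p_1$. The smaller of these two bounds is the expression in the theorem.

**Upper bound when $\tau=1/2$.** Here $r^*=1$, and $U_2(p_1,1-p_1)=1-p_1$ for $p_1\ge1/2$. Engaging cell 1 costs $1-p_1$. Engaging the first cell named costs at most $(1-\delta)\alpha+\delta(1-q)=J(1)$.

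**Upper bound when $\tau>1/2$.** For real $s$, consider AKL's two-cell problem with prior odds $\gamma^s$ for cell 1. Let $h(s)$ be the cost of the threshold policy given that the target is in cell 1. By symmetry, its cost given cell 2 is $h(-s)$. We have $h(s)=0$ for $s\ge\Lambda$ and $h(s)=1$ for $s\le-\Lambda$. In between,
$$h(s)=(1-\delta)\alpha+\delta\big[qh(s+1)+(1-q)h(s-1)\big]. \tag{8}$$

At odds $\gamma^s$, the searcher could act as though the odds were $\gamma^{s'}$. Optimality therefore gives
$$\gamma^sh(s)+h(-s)\le\gamma^sh(s')+h(-s').$$
Adding the same inequality with $s$ and $s'$ exchanged yields $(\gamma^{s'}-\gamma^s)(h(s')-h(s))\le0$. Hence $h$ is nonincreasing.

Now run the counter rule on $n$ cells. Put $S=\ell$ if the suspect is the target's cell, and $S=-\ell$ otherwise. A tip for the target's cell changes $S$ to $S+1$, whether or not the suspect changes. For any other tip there are three cases.

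- If the suspect is right, $S$ becomes $S-1$.
- If the suspect is wrong and the tip names it, $S$ becomes $S-1$.
- If the suspect is wrong and the tip names a third cell, $S$ becomes $-|\ell-1|\ge S-1$.

The rule waits while $|S|<\Lambda$, and otherwise engages at cost $h(S)$. By (8) and the monotonicity of $h$, the cost incurred so far, plus $h(S)$ while the game lasts, is a supermartingale against every target.

If $\ell_0$ is the initial lead, the expected cost is therefore at most $p_1h(\ell_0)+(1-p_1)h(-\ell_0)$. This equals $U_2(p_1,1-p_1)$ when $p_1\ge1/2$. Otherwise it equals $h(0)=J(r^*)$, which is at most $1/2<1-p_1$. ∎

## D Theorem 2: Reduction to $k$ Cells

Call a vector *sorted* if it is nondecreasing. Recall that period $t$ is *patient* if $(1-1/k)\mathbf 1\in\mathcal W_t^k$.

Suppose some $u\in\mathcal W_t^k$ has coordinate sum at most $k-1$. Averaging its permutations and using upward closure shows that $t$ is patient. Together with (1), this gives
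$$t\text{ not patient}\quad\Longrightarrow\quad \sum_iu_i>k-1\ \text{ for }u\in\mathcal W_t^k,\qquad\sum_iv_i\ge k-1\ \text{ for }v\in\mathcal G_t^k. \tag{9}$$

### D.1 A Normal Form for Waiting

For $z,w\in\mathbb R^k$, let $w[i]$ denote $w$ with its $i$th coordinate replaced by $z_i$.

**Lemma D.1.** *Let $u\in\mathcal W_t^k$ be sorted. There are sorted vectors $z\le w$ in $[0,M]^k$ such that:*

*(a) $w[i]\in\mathcal G_{t+1}^k$ for all $i$;*

*(b) $u_i\ge F_t(y_i,y_k)$ for all $i$, where $y=qz+(1-q)w$;*

*(c) period $t+1$ is patient, or $w_k\ge1$.*

*Proof.* Take $v^1,\dots,v^k$ from (2), and put $w_i=\max_jv^j_i$. Replacing the $i$th coordinate of $w$ by $v^i_i$ gives a vector that dominates $v^i$, and so lies in $\mathcal G_{t+1}^k$. Let $z_i$ be the least number for which $w[i]\in\mathcal G_{t+1}^k$. Then $z_i\le v^i_i\le w_i$. Hence $y=qz+(1-q)w$ satisfies $u_i\ge F_t(y_i,\max_ly_l)$.

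Suppose $w_i\le w_j$ with $i\neq j$. In $w[j]$, exchange coordinates $i$ and $j$, and then raise coordinate $j$ from $w_i$ to $w_j$. The result lies in $\mathcal G_{t+1}^k$. It equals $w$ with its $i$th coordinate replaced by $z_j$. Therefore $z_i\le z_j$.

It follows that one permutation sorts $w$, $z$, $y$ and the vector $(F_t(y_i,\max_ly_l))_i$ simultaneously. The last of these was dominated by the sorted vector $u$, so its sorted version is also dominated by $u$. After this permutation, (a) and (b) hold.

Suppose that (c) fails, and put $\eta=\sum_iw_i-(k-1)$. By (a) and (9), $z\ge w-\eta\mathbf 1$. Hence $\eta\ge0$ and $y\ge w-q\eta\mathbf 1$. Let $\varepsilon=1-w_k>0$, and define the sorted vectors
$$w'=w+\varepsilon\mathbf 1,\qquad z'=w'-(\eta+k\varepsilon)\mathbf 1.$$
Each $w'[i]$, formed with $z'$, has coordinates at most $1$ and sum $k-1$. It therefore equals $\mathbf 1-\sigma$ for a probability vector $\sigma$, and lies in $\mathcal G_{t+1}^k$. Since $qk\ge1$,
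$$qz'+(1-q)w'=w-q\eta\mathbf 1-(qk-1)\varepsilon\mathbf 1\le y.$$
Finally, $w'_k=1$. So the pair $(z',w')$ satisfies (a), (b) and (c). ∎

### D.2 Protecting Against Unnamed Cells

**Lemma D.2.** *Let $v\in\mathcal G_t^k$ and $H\ge\max_iv_i$. Suppose that period $t$ is patient or $H\ge1$. Then the representation (1) of $v$ can be chosen so that*
$$\lambda+(1-\lambda)\max_iu_i\le H. \tag{10}$$

*Proof.* Start from any representation. If $\lambda=0$, then (10) holds. If $\lambda=1$, we may take $u=M\mathbf 1$, which is constant.

If $0<\lambda<1$, keep $\lambda$ fixed and choose $(\sigma,u)$ satisfying (1) with $\sum_iu_i^2$ minimal. Suppose that $u$ is not constant. Let $u_j$ be a largest coordinate and $u_i$ a smallest.

Assume $\sigma_j>0$. Move a small amount $\varepsilon$ from $u_j$ to $u_i$, and move $\varepsilon(1-\lambda)/\lambda$ from $\sigma_j$ to $\sigma_i$. The new $u$ lies in $\mathcal W_t^k$ by symmetry and convexity. The right side of (1) is unchanged, and the sum of squares decreases. This contradicts minimality. Hence $\sigma_j=0$, and coordinate $j$ of (1) gives (10).

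It remains to treat the case $u=c\mathbf 1$.

*If $t$ is not patient*, then $c>1-1/k$ by (9). Hence $v\ge\mathbf 1-\sigma'$, where $\sigma'=\lambda\sigma+(1-\lambda)\mathbf 1/k$. This is a representation in which the searcher surely engages. It satisfies (10) because $H\ge1$.

*If $t$ is patient*, we replace the uniform part of $\sigma$ by waiting. Let $\mu=\min_i\sigma_i$, attained at $j$, and define
$$\lambda'=\lambda(1-k\mu),\qquad\lambda'\sigma'=\lambda(\sigma-\mu\mathbf 1),\qquad(1-\lambda')u'=\big[(1-\lambda)c+\lambda k\mu(1-1/k)\big]\mathbf 1.$$
If $\lambda'=0$, take any $\sigma'$. If $\lambda'=1$, take $u'=u$. The vector $u'$ is constant, and it lies in $\mathcal W_t^k$ by convexity. The right side of (1) is unchanged, and $\lambda'\sigma'_j=0$. Coordinate $j$ of (1) again gives (10). ∎

### D.3 Proof of Part (i)

A strategy for $n$ cells can be used on cells $1,\dots,k$. An engagement of any other cell is replaced by an engagement of cell 1, which costs no more. This proves the "only if" direction.

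For the converse we construct a strategy. While waiting in period $t$, the searcher stores distinct cells $c_1,\dots,c_{k-1}$ and a sorted vector $u\in\mathcal W_t^k$. Cell $c_i$ has *rank* $i$, and every other cell has rank $k$. A cell of rank $i$ has *allowance* $u_i$. Initially $c_i=i$, and the stored vector is $(u_1,\dots,u_k)$.

Let $z,w$ be given by Lemma D.1. When a tip names a cell $c$ of rank $j$, the searcher proceeds as follows.

1. If $j=k$, he sets $c_k=c$. Otherwise he lets $c_k$ be any unlisted cell. In both cases $c=c_j$.
2. He applies Lemma D.2 in period $t+1$ with $v=w[j]$ and $H=w_k$, and obtains $(\lambda,\sigma,u')$. The hypotheses hold by parts (a) and (c) of Lemma D.1.
3. He engages $c_i$ with probability $\lambda\sigma_i$, for $i=1,\dots,k$.
4. If he does not engage, he reorders the pairs $(c_i,u'_i)$ so that $u'$ is sorted. He stores $u'$ and drops the last cell.

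After step 4, each $c_i$ has allowance $u'_i$, in the labeling used before the reordering. This includes the dropped cell. Every other cell has allowance $\max_lu'_l$.

Suppose that the target's cell has rank $i$ when the tip arrives. Let $Z$ be the cost of the engagement if there is one, and the new allowance of the target's cell otherwise. If his cell is $c_i$, then by (1),
$$\mathbf E[Z\mid\text{tip}]=\lambda(1-\sigma_i)+(1-\lambda)u'_i\le w[j]_i .$$
If his cell is not among $c_1,\dots,c_k$, then $i=k$, and by (10),
$$\mathbf E[Z\mid\text{tip}]=\lambda+(1-\lambda)\max_lu'_l\le w_k.$$

So the conditional expectation is at most $w_i$ after every tip, and at most $z_i$ after a genuine tip. Hence $\mathbf EZ\le y_i\le y_k$, whatever the target plants.

Now let a target of rank $i$ pick an option $(d,\varphi,\psi)$. By Lemma D.1(b),
$$d+\varphi y_i+\psi y_k\le F_t(y_i,y_k)\le u_i.$$
Therefore the cost incurred so far, plus the allowance of the target's cell while the game lasts, is a supermartingale. Costs and allowances are nonnegative, so the expected total cost is at most the initial allowance. The strategy thus guarantees $(u_1,\dots,u_{k-1},u_k,\dots,u_k)$, which is dominated by the given vector. ∎

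### D.4 Proof of Parts (ii) and (iii)

Let $u\in\mathcal W_0^k$ minimize $p^*\cdot u$, and let $j$ be the index in (4). Since $p^*$ is nonincreasing, we may take $u$ sorted. Replace its last $k-j$ coordinates by their average. The vector remains sorted, remains in $\mathcal W_0^k$, and has the same inner product with $p^*$. The strategy of Appendix D.3 then costs at most
$$\sum_{i\le j}p_iu_i+u_k\sum_{i>j}p_i=p^*\cdot u=W_k(p^*).$$
The searcher uses this strategy or engages cell 1 at once, whichever gives the smaller bound.

For the reverse inequality, the target chooses decoys by Proposition 2. On the resulting $k$ cells he plays a strategy that enforces $W_k(p^*)$ against waiting searchers. Waiting then costs at least $W_k(p^*)$, even if the $k$ cells are revealed. Engaging at once costs at least $1-p_1$.

The two bounds agree, which proves (ii). The two strategies have the form stated in (iii). ∎

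## E Proposition 3 and Theorem 3: Frequent Tips

### E.1 Proposition 3

Let the target choose $m-1$ decoys by Proposition 2. Since $1/m\ge q$, he can make every tip uniform on his $m$ cells. Given the set of these cells, the tips then carry no information. Any engagement has expected cost at least $1-\max\{p_1,1/m\}$, which proves (a).

For (b), the same strategy makes waiting cost at least
$$\min\big\{\alpha,\ (1-\delta)\alpha+\delta(1-\max\{p_1,q\})\big\}.$$
If $p_1\ge q$, this is at least $\min\{\alpha,1-p_1\}$. In either case the stated lower bound follows. Its three terms are guaranteed by engaging cell 1, by never engaging, and by engaging the first cell named. ∎

### E.2 Theorem 3: Upper Bound

By induction on $t$, the scores satisfy three properties:

- At most $m$ scores exceed $\ell$. (When the floor rises, the cell just named lands on it.)
- $k\ell+\sum_i(N_i-\ell)=t$.
- Each $N_i$ is at least the number of tips for cell $i$.

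Hence $\ell\le t/k$, the $m$ highest scores sum to $t-\ell$, and all other scores equal $\ell$. Take $\rho$ so small that $\theta t_0\le1/m$. Then (7) is a probability distribution.

The maturing of the plot is independent of the tips, so we may generate tips as though the plot never matured. Let $T\le t_0$ be the stopping time, and let $\ell$ now denote the floor at time $T$. Let $G_t$ count the genuine tips among the first $t$. Put
$$X=(T-\ell)\log a-\ell\log b.$$
The statistic in step 2 rises by at most $\log a$ per tip, so $X\le\log(1/\rho)+\log a$.

Let $\mathcal B$ be the event that the target's cell is not among the $m$ cells chosen in step 3. On $\mathcal B$ we have $G_T\le\ell$. So on $\mathcal B$, either $a^{T-G_T}b^{-G_T}\ge1/\rho$ or $G_{t_0}\le t_0/k$.

The process $a^{t-G_t}b^{-G_t}$ is a martingale with mean one, because $(1-q)a+q/b=1$. The first alternative therefore has probability at most $\rho$. The second has probability at most $\rho$ by Hoeffding's inequality. Thus $\mathbf P[\mathcal B]\le2\rho$.

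Let $\sigma_*$ be the probability that the lottery gives to the target's cell. Then
$$\frac1m+\theta\Big(G_T-\frac{T-\ell}{m}\Big)-2\cdot\mathbb 1_{\mathcal B}\ \le\ \sigma_*\ \le\ \frac1m+\theta t_0.$$
We have $\mathbf EG_T=q\,\mathbf ET$. We also have the identities
$$(T-\ell)\log(ab)=X+T\log b,\qquad mq\log(ab)-\log b=I.$$
Substituting these and the value of $\theta$ gives
$$\mathbf E\sigma_*\ge\frac1m+A\rho\,\mathbf ET-\frac{A\rho}{I}\,\mathbf EX-4\rho.$$

The expected cost equals $1-\mathbf E\sigma_*+\mathbf E[(1-\delta^T)(\alpha-1+\sigma_*)]$. Since $1-\delta^T\le\rho T$, the last term is at most $A\rho\,\mathbf ET+\rho\theta t_0^2$. The terms in $\mathbf ET$ cancel, so the cost is at most
$$1-\frac1m+\frac{A\rho}{I}\Big(\log\frac1\rho+\log a\Big)+4\rho+\rho\theta t_0^2.$$
The final term is $O(\rho^2\log^2(1/\rho))$, which proves the upper bound. ∎

### E.3 Theorem 3: Lower Bound

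Since $p_1\le1/k$, Theorem 2(ii) shows that $C_n(p)$ is at least the cost of the $k$-cell game with a uniform prior. For $0<r\le1$, put
$$x(r)=\frac{(1,\dots,1,r)}{m+r},\qquad D(r)=C_k(x(r))-\Big(1-\frac1m\Big).$$
We must bound $D(1)$ from below.

By (3), $C_k$ is concave and symmetric, so it is largest at $x(1)$. For $r\le r'\le1$, the vector $x(r')$ lies on the segment from $x(r)$ to $x(1)$. Hence $D$ is nondecreasing.

Fix $r\le1/b$, and let the target use the following distribution for the next tip.

- From any of the first $m$ cells, he names each of those cells with probability $q$, and cell $k$ with probability $1-mq$.
- From cell $k$, he names it with probability $q$, and each other cell with probability $(1-q)/m$.

The posterior is then $x(R)$, where
$$\mathbf P[R=r/a]=\frac{mq\,(m+r/a)}{m+r},\qquad\mathbf P[R=rb]=\frac{(1-mq)(m+rb)}{m+r}.$$

Engaging at $x(r)$ costs at least $1-1/m+r/(mk)$. In (2), each $y_i$ is at least the average of $v^j_i$ under the tip distribution above. With $R'=\min\{R,1/b\}$, the monotonicity of $D$ therefore gives
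$$D(r)\ge\min\Big\{\frac{r}{mk},\ (1-\delta)A+\delta\,\mathbf ED(R')\Big\},\qquad0<r\le1/b. \tag{11}$$

We construct a function below $D$. Let
$$\Phi(r)=\frac{(m/I)\log r-Kr}{m+r},$$
where $K\ge0$ depends only on $q$ and is so large that $\Phi$ decreases on $[1/b,1]$. Using (6) and $mq/a+(1-mq)b=1$, we obtain
$$\mathbf E\Phi(R')\ge\mathbf E\Phi(R)=\Phi(r)-\frac{m}{m+r}\ge\Phi(r)-1.$$
Also, $\Phi(r)\le(1+\log r)/I$ on $(0,1]$, because $-r\log r\le1$.

For small $\rho$, put $\varepsilon=\rho(A-\sqrt\rho)>0$ and
$$f(r)=\varepsilon\Big(\Phi(r)+\frac1I\log\frac{I}{mk\varepsilon}\Big).$$
The inequality $1+\log s\le s$ gives $f(r)\le r/(mk)$. For small $\rho$ we also have $f\le\sqrt\rho$ on $(0,1]$. Since $\delta\rho=1-\delta$,
$$(1-\delta)A+\delta\,\mathbf Ef(R')\ \ge\ (1-\delta)A+\delta f(r)-\delta\varepsilon\ =\ \delta f(r)+(1-\delta)\sqrt\rho\ \ge\ f(r).$$

Compare this with (11). Wherever $f(r)>D(r)$, the minimum in (11) must be its second term. At such points
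$$f(r)-D(r)\le\delta\sup_{(0,1/b]}(f-D).$$
The supremum is finite and $\delta<1$, so $f\le D$ on $(0,1/b]$. Therefore
$$D(1)\ge D(1/b)\ge f(1/b)=\frac AI\,\rho\log\frac1\rho-O(\rho).\qquad\blacksquare$$

## F Theorem 4: Hardness with Uniform Errors

The notation in this appendix is local. Counting the solutions of a subset-sum instance is #P-hard (Simon, 1977). By summing over subset sizes, so is the following problem. Given positive integers $e_1,\dots,e_N$ with sum $E$, an integer $1\le B\le E$, and a size $1\le j<N$, count the sets $S$ of size $j$ with $e(S):=\sum_{i\in S}e_i=B$.

**The instances.** We use cells $0,1,\dots,N$ and $q=2/3$. A tip then multiplies the weight of the named cell by $\gamma=2N$. Put
$$D=j+1,\qquad K=2\gamma^D,\qquad V=\gamma^{D+2}(E+1),\qquad \alpha=\frac1{K+1}.$$
For each $B'\in\{B-1,B,B+1\}$, define the integer weights
$$x_i=V+e_i\quad(1\le i\le N),\qquad x_0=\frac K\gamma\Big[\sum_{i\ge1}x_i+(\gamma-1)(jV+B')\Big].$$
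Let $X=\sum_{i\ge0}x_i$ and $p=x/X$. Let $Q=4(3N)^{D+1}X$, and choose $\rho$ so that $\delta=3N/Q$. All these numbers have polynomial length.

**Reading an integer from the cost.** Consider a tip sequence $h$ with $s_i$ tips for cell $i$, and write $x_i^h=\gamma^{s_i}x_i$. The probability that $h$ arrives before the attack is $Q^{-|h|}\sum_ix_i^h/X$. Never engaging costs $\alpha$. Engaging cell $i$ at $h$ lowers this expected cost by $(\alpha/X)Q^{-|h|}g_i(h)$, where
$$g_i(h)=x_i^h-K\sum_{l\ne i}x_l^h.$$
Hence $U_{N+1}(p)=\alpha-\alpha\Psi/X$. Here $\Psi$ is the supremum over policies of the sum of $Q^{-|h|}g_i(h)$ over their engagements.

Let $|h|\le D$. For $i\ge1$ we have $x_i^h\le2V\gamma^D=KV$, so $g_i(h)\le0$. Engagements at proper extensions of $h$ contribute at most
$$\delta\,Q^{-|h|}\sum_ix_i^h\le\delta\gamma^DX\,Q^{-|h|}<Q^{-|h|}.$$
Since $g_0(h)$ is an integer, within the first $D$ tips it is optimal to engage cell $0$ at the first moment that $g_0>0$, and to wait until then.

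Let $c_t$ be the sum of $g_0(h)$ over sequences of length $t$ at which $g_0$ first becomes positive. For $t\le D$, this is an integer with $0\le c_t\le(3N)^tX<Q$. Sequences longer than $D$ contribute between $0$ and $\delta^{D+1}X=Q^{-D}/4$ to $\Psi$. Thus
$$0\le Q^D\Psi-\sum_{t\le D}c_tQ^{D-t}\le\frac14.$$
So polynomially many bits of $U_{N+1}(p)$ determine $c_D$, by rounding and reducing modulo $Q$.

**Identifying $c_D$.** For $|h|\le D$, write $\gamma g_0(h)/K=Vu(h)+v(h)$, where
$$u(h)=(N-j)\gamma^{s_0}+j\gamma^{s_0+1}-\sum_{i\ge1}\gamma^{s_i+1},$$
$$v(h)=\gamma^{s_0}\big(E+(\gamma-1)B'\big)-\sum_{i\ge1}\gamma^{s_i+1}e_i.$$
We have $|v(h)|\le\gamma^{D+1}(E+1)<V$. If $u(h)\ne0$, then $g_0(h)$ is affine in $B'$, and it has the sign of $u(h)$ for all three values of $B'$.

Since $N<\gamma$, base-$\gamma$ expansions show that $u(h)=0$ exactly when $j$ of the counts $s_1,\dots,s_N$ equal $s_0$ and the others equal $s_0-1$. Then $s_0\ge1$ and $|h|=s_0+N(s_0-1)+j$. The bound $|h|\le j+1$ forces $s_0=1$. So $h$ has length $D$, and consists of one tip for cell $0$ and one tip for each cell of a set $S$ of size $j$. For such a sequence,
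$$g_0(h)=K(\gamma-1)\big(B'-e(S)\big).$$

A prefix of this sequence without the tip for cell $0$ has $u<0$. A prefix with that tip and $j'<j$ others has $u=(j-j')(\gamma^2-\gamma)>0$. So the sequence is reached without an earlier engagement exactly when the tip for cell $0$ comes last. There are $j!$ such orders for each $S$. Therefore
$$c_D=(\text{an affine function of }B')+j!\,K(\gamma-1)\sum_{|S|=j}\max\{B'-e(S),0\}.$$

The second difference of $c_D$ over $B'=B-1,B,B+1$ is $j!\,K(\gamma-1)$ times the required count. ∎

## G Proposition 4: Several Informants

Only Lemma D.1 needs to change. Let $\mathcal Y_e$ be the set of vectors in $[0,M]^k$ that dominate
$$\big(q_ev^i_i+(1-q_e)\max_jv^j_i\big)_{i}$$
for some $v^1,\dots,v^k\in\mathcal G_{t+1}^k$. This set is compact, convex and symmetric. In (2), the vector $y$ is now $\sum_e\nu_ey^e$ with $y^e\in\mathcal Y_e$.

Keeping $y$ fixed, choose the vectors $y^e$ to minimize $\sum_e\nu_e\|y^e\|^2$. Suppose that $y^e_i>y^e_j$ and $y^{e'}_i<y^{e'}_j$. For small $\varepsilon>0$, move $\varepsilon/\nu_e$ from $y^e_i$ to $y^e_j$, and move $\varepsilon/\nu_{e'}$ from $y^{e'}_j$ to $y^{e'}_i$. This preserves $y$ and lowers the objective, a contradiction.

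Hence a permutation that sorts $y$ sorts every $y^e$. As in Lemma D.1, the inequalities $u_i\ge F_t(y_i,y_k)$ hold after this permutation, because $u$ is sorted.

Now apply the proof of Lemma D.1 separately to each informant. It gives sorted vectors $z^e\le w^e$ that satisfy (a) and (c), with
$$q_ez^e+(1-q_e)w^e\le y^e.$$
That proof needs $q_ek\ge1$ only when period $t+1$ is not patient, so either hypothesis of the proposition suffices.

When a tip comes from informant $e$, the searcher uses $(z^e,w^e)$. Before the source is drawn, a target of rank $i$ faces $\mathbf EZ\le\sum_e\nu_ey^e_i=y_i$. The rest of Appendix D is unchanged. ∎
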